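\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{reminder}[1]{\medskip\noindent{\bf #1 (restated).} \em}{\medskip}
\newcommand{\highlight}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PL}{\textsf{ParityLearning}}

\title{On Dominated Protocols and\\ Learning Parities with Few Shuffled Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Ghazi, Kumar and Manurangsi proved that differentially private shuffle protocols with $k$ messages per user are \emph{dominated}. They deduced that such protocols need $n=\Omega(2^{D/(k+1)})$ users to learn a parity on $D$ bits. We ask whether the $k$ in this exponent is real. To our knowledge, no protocol with a constant number of messages was known to beat $2^{D/2}$. We give two one-round protocols that do:
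\begin{itemize}
\item If each user knows its index, then $2^{O(D/k)}$ users suffice for every $k\le\sqrt{D/\log D}$. The lower bound also holds in this setting, so the sample complexity is $2^{\Theta(D/k)}$.
\item If all users must run the same private-coin randomizer, then $2^{12D/\sqrt k}\cdot\mathrm{poly}(D)$ users suffice for every constant $k\ge 17$.
\end{itemize}
In both settings, a constant number of messages therefore brings the sample complexity down to $2^{\gamma D}$ for any desired $\gamma>0$. Our main tool is a propose--test--release mechanism that nobody has to run: each part of the transcript is encrypted under a key that the previous part discloses only if the data make the disclosure safe.
\end{abstract}

\section{Introduction}

In the \emph{shuffle} model \cite{IKOS06,CSUZZ19,EFMRTT19} of differential privacy (DP) \cite{DMNS06}, every user turns its input into a few messages, and the analyzer receives all the messages in random order. The power of the model depends on how many messages are allowed. With one message per user it is close to the local model \cite{CSUZZ19}. With no limit it can emulate any trusted curator, as shown by Bitansky, Erabelli, Garg and Ishai \cite{BEGI25}.

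For the range in between, Chen, Ghazi, Kumar and Manurangsi \cite{CGKM21} found a general obstruction. If $n$ users send $k$ messages each, then a user's output distribution is \emph{dominated}, within a factor of about $n^k$, by a distribution that does not depend on its input. Informally, a user can convey only $k\log n$ bits. We ask whether these bits can actually be put to use in a single round, on a problem that needs all of them at once.

\subsection{Learning Parities}

In \PL, each user holds $(x,\ip{s}{x})$ for an independent uniform $x\in\F_2^D$, and the analyzer must recover $s$ with probability $0.99$. Privacy is required on all datasets. A curator needs $O(D)$ users, while local protocols need $2^{\Omega(D)}$ \cite{KLNRS11}. From domination, \cite{CGKM21} derived that every $k$-message $(O(1),o(1/n))$-DP protocol needs
\begin{equation}\label{eq:lb}
n=\Omega\big(2^{D/(k+1)}\big).
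\end{equation}

One might suspect that the dependence on $k$ is an artifact. It comes from a union bound over all $k$-tuples of messages, and the shuffler erases the very information of which messages form a tuple. We have not found this question raised before. Our first result shows that the dependence is real. We call a protocol \emph{indexed} if a user's randomizer may depend on its index $i\in[n]$, as in \cite{BHNS20}. The messages are still shuffled anonymously.

\begin{theorem}\label{thm:main}
For every constant $\eps\in(0,1]$ and every $k\ge4$, there is a one-round, public-coin, indexed, $k$-message $(\eps,2^{-D})$-DP protocol solving \PL\ with
\[
n=2^{O(D/k+\sqrt{D\log D})}.
\]
\end{theorem}

The proof of \eqref{eq:lb} extends to indexed protocols (see Appendix~\ref{app:lb}). Once $k$ exceeds an absolute constant, Theorem~\ref{thm:main} has $\delta\le n^{-2}$. For smaller $k$, randomized response over the whole domain uses $2^{O(D)}$ users. Together these facts determine the exponent.

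\begin{cor}\label{cor:main}
For $1\le k\le\sqrt{D/\log D}$, the sample complexity of \PL\ for one-round, public-coin, indexed, $k$-message $(\eps,o(1/n))$-DP protocols is $2^{\Theta(D/k)}$.
\end{cor}

\subsection{Identical Randomizers}

The model as defined in \cite{CGKM21} gives every user the same randomizer. Our second protocol meets this restriction and needs no public coins. It pays with a square root in the exponent.

\begin{theorem}\label{thm:same}
There is a constant $c_0>0$ such that the following holds for every constant $\eps\in(0,1]$ and every $17\le k\le c_0(D/\log D)^{2/3}$. There is a one-round, private-coin, $k$-message $(\eps,e^{-\Omega(D/k)}/n)$-DP protocol with identical randomizers solving \PL\ with
\[
n=2^{12D/\sqrt k}\cdot D^{O(\sqrt k)}.
\]
\end{theorem}

Thus \PL\ gives an infinite hierarchy of constant-message protocols. For each constant $k$, some $k'=O(k^2)$ messages suffice to learn from the square root of the number of samples that $k$ messages require. For indexed protocols, $k'=O(k)$ suffices.

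There is also a consequence for statistical queries. It is shown in \cite{CGKM21} that $k$-message protocols can be simulated with $n^{O(k)}$ queries of tolerance $n^{-O(k)}$. Parities have statistical query complexity $2^{\Omega(D)}$ \cite{BFJKMR94}, so the exponent in any such simulation must be $\Omega(\sqrt k)$.

\paragraph{Earlier Work.}
For protocols that remain private when a constant fraction of the users drop out, $\Omega(2^{D/2})$ samples are necessary for agnostic parity learning \cite{CU21} and for distribution-free parity learning \cite{NY22}. The latter paper also sketches a protocol with $2^{D/2}\mathrm{poly}(D)$ users. Our protocols are not robust in this sense.

With two rounds of shuffling, general secure computation is possible \cite{BHNS20}. In one round, the \emph{additive randomized encodings} of \cite{HIKR23,BEGI25} can emulate the curator's learner, but they do not control $k$. A user who sends $k$ messages hides at most $k\log(nk)$ bits, its own coins included. To match \eqref{eq:lb}, all that a user hides must therefore fit in $O(D)$ bits. We know of no general encoding of a $D\times D$ linear-algebra computation that is so short.

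\subsection{Discussions and Open Questions}

\begin{itemize}
\item \textbf{Identical Randomizers.} Here the exponent lies between $D/k$ and $D/\sqrt k$, and our $\delta$ is only $n^{-1-\Omega(1/\sqrt k)}$. The square root comes from one step, which writes a rank-one matrix as a sum of small blocks.
\item \textbf{The Leading Constant.} The constant in the exponent of Theorem~\ref{thm:main} is very large. We do not know whether $D/(k+1)$ is exact, or whether two messages beat $2^{D/2}$.
\item \textbf{More Messages.} Our method stalls at $n=2^{O(\sqrt{D\log D})}$. Do $O(D/\log D)$ messages suffice in one round with $\mathrm{poly}(D)$ users?
\end{itemize}

\subsection{Organization}

Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} collects definitions and quoted facts. Sections~\ref{sec:tokens} and~\ref{sec:ladder} develop the tools shared by both protocols. Theorem~\ref{thm:same}, the simpler result, is proved in Section~\ref{sec:same}. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:mult} and~\ref{sec:indexed}.

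\section{Overview of Techniques}\label{sec:overview}

\highlight{Secret Sampling Covers $\log n$ Bits.}
Append the label to each example. Suppose the analyzer sees random sums of the vectors of a few secretly sampled users. On honest data, these sums span a hyperplane that reveals $s$. If their span has codimension $d$, then all they say about a given user is that its vector may lie in a set of density $2^{-d}$. An occasional uniform dummy vector does the same with probability $2^{-d}$. So the release is private provided each user is sampled with probability well below $2^{-d}$, and we can afford $d\approx\log n$.

\highlight{The Obstacle.}
An adversarial dataset may lie, except for one user, in a subspace of dimension $D/2$. That user is exposed whenever it is sampled. A curator would first test that the data are spread out, as in propose--test--release \cite{DL09}. We have no curator, and testing whether the data lie in a hyperplane is itself a parity problem.

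\highlight{A Ladder of Tests.}
We break the circle by testing prefixes of lengths $c,2c,3c,\dots$, where $c=O(\log n)$. If the prefixes of length $(j-1)c$ are spread out, then those of length $jc$ have codimension $O(c)$, and test $j$ is safe to release. We encrypt test $j$ with a one-time pad that can be read from test $j-1$ only if that test passes. A test spends $\mathrm{poly}(D)$ bits to guard one bit of pad, so the whole ladder has size $D^{O(D/c)}$. This is polynomial when $c=\Omega(D)$.

\highlight{Two Kinds of Boxes.}
A test consists of many \emph{boxes}. Each discloses a bit when the data have high rank and hides it otherwise. In the first kind, each sampled user adds a random rank-one matrix $\rho x^{\top}$, and a linear dependency among the inputs erases the bit. This costs $O((D/c)^2)$ messages. The second kind publishes sums $v_r$ of inputs together with $\ip{v_r}{a}$, which determine a secret $a$ exactly when the $v_r$ span. Here a user needs only $O(1)$ products with vectors held by others. We show that these cost $O(D)$ bits, and hence $O(D/\log n)$ messages.

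\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Model}

Throughout, $\eps\in(0,1]$ is a constant and $D$ is sufficiently large. Inputs are vectors $x_i\in\F_2^{D+1}$ whose last bit is the label. The \emph{$\ell$-prefix} of a vector is its first $\ell$ bits. We write $x\circ y$ for the coordinatewise product.

In a $k$-message protocol, user $i$ sends a multiset $R_i(x_i)$ of at most $k$ messages. The analyzer's \emph{view} is the union of these multisets, together with any public coins. Randomizers are \emph{identical} if $R_i$ does not depend on $i$.

Write $P\approx_{\eps,\delta}Q$ if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. A view is $(\eps,\delta)$-DP if this relation holds between its laws on any two datasets that differ in one user. The relation survives post-processing and mixing, and its parameters add over independent components. Along a chain of $O(1)$ such relations, the $\eps$'s add, and the $\delta$'s add up to a constant factor.

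\subsection{Two Known Facts}

The rank of a set of vectors is a self-bounding function, so it satisfies the following inequality.

\begin{lemma}[\cite{BLM00}]\label{lm:blm}
Keep each vector of a fixed list independently at random, and let $r$ be the rank of those kept. Then $\Pr[r\le\Ex r-u]\le\exp(-u^2/(2\Ex r))$ for $u>0$.
\end{lemma}

We also need the codes underlying algebraic-geometric secret sharing \cite{CC06}.

\begin{lemma}\label{lm:ag}
For every $t\ge2$ there are $T\le160t$ and linear codes $C\subseteq C'\subseteq\F_{256}^{t+T}$ such that:
\begin{enumerate}
\item any $2t$ coordinates of a uniform codeword of $C$ are jointly uniform;
\item $x\circ y\in C'$ for all $x,y\in C$;
\item a codeword of $C'$ is determined by any $T-t$ of its coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be the power of $16$ in $[t,16t)$. By \cite{GS96}, some curve over $\F_{256}$ has genus at most $g$ and at least $15g$ rational points. Fix one of them, $P$, and put $T=10g$. Let $C$ and $C'$ be the evaluations of $L(4gP)$ and $L(8gP)$ at $t+T$ other points. Item~1 follows from the Riemann--Roch theorem, and Item~2 is immediate. Item~3 holds because $T-t>8g$.
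\end{proof}

\section{Summing Tokens with Three Extra Messages}\label{sec:tokens}

We will design our protocols as if the analyzer saw only a sum of vectors.

\begin{definition}
A \emph{token scheme} consists of a set of at most $\Gamma$ vectors in $\F_2^W$, called tokens, and a subspace $Z\subseteq\F_2^W$. Each user randomly maps its input to at most $k'$ tokens. The \emph{ideal view} is the sum of all these tokens plus a uniform element of $Z$, together with any public coins.
\end{definition}

The next lemma realizes the ideal view by adding groups of messages that sum to zero. This idea was used for integer summation in \cite{GKMPS21}.

\begin{lemma}\label{lm:tokens}
Suppose the ideal view of a token scheme is $(\eps,\delta)$-DP. Suppose also that on every dataset at most $H$ tokens are used in total, except with probability $2^{-D^2}$. If $n\ge\Gamma\cdot(C_1WHD/\eps)^4$ for a suitable absolute constant $C_1$, then there is a $(k'+3)$-message $(3\eps,O(\delta+2^{-D^2}))$-DP protocol whose analyzer can sample the ideal view. The conversion preserves identical randomizers and adds no public coins.
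\end{lemma}

\begin{proof}
Apply to all tokens a linear map with kernel $Z$, and drop those that become zero. The new sum and the old ideal view can each be sampled from the other, so we may assume $Z=\{0\}$.

\paragraph{The Protocol.}
The message alphabet consists of the unit vectors and all nonzero vectors obtained from a token by zeroing a (possibly empty) suffix. A \emph{relation} is one of the following multisets:
\begin{itemize}
\item the empty multiset;
\item a pair $\{g,g\}$, for $g$ in the alphabet;
\item a triple $\{g,g+e,e\}$, where $g$ is in the alphabet and is not a unit vector, and $e$ is the unit vector at the last nonzero coordinate of $g$.
\end{itemize}
The number $R$ of relations is at most $\min(5\Gamma W,2^{W+2})$. Each user sends its tokens and the members of one uniformly random relation. Relations sum to zero, so the messages sum to the ideal view.

\paragraph{Privacy Analysis.}
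Let $h$ be the histogram of at most $H$ tokens. Let $h^*$ be the histogram that has one copy of each unit vector in the support of their sum. Subtracting the triple of $g$ and adding the pairs of $g+e$ and $e$ replaces $g$ by $g+e$ and $e$. After at most $HW$ such steps, at most $HW$ unit vectors remain, and removing pairs leaves $h^*$. Hence $h-h^*=\sum_r y_r\,r$ for integers $y_r$ indexed by relations. Using the empty relation, we can arrange that $\sum_r y_r=0$ and $\|y\|_1\le Y:=8HW$.

Let $N_r$ be the number of users who choose relation $r$. The vector $N$ is multinomial, and each coordinate has mean $\mu=n/R$. The view is $h^*+\sum_r(N_r+y_r)\,r$. Call $\nu$ \emph{typical} if $|\nu_r-\mu|\le\eps\mu/(8Y)$ for all $r$. By a Chernoff bound, $N$ is atypical with probability at most
\[
2R\exp\big(-\eps^2\mu/(192Y^2)\big)\le2^{-D^2}.
\]
We also have $Y\le\eps\mu/(8Y)$. So for typical $\nu$, the ratio $\Pr[N=\nu]/\Pr[N=\nu\pm y]$ is a product of at most $Y/2$ quotients of numbers in $(1\pm\frac{\eps}{4Y})\mu$, and is at most $e^\eps$. Therefore $N+y\approx_{\eps,2^{-D^2}}N$.

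It follows that on every dataset the view is $\approx_{\eps,2\cdot 2^{-D^2}}$ to $h^*+\sum_rN_r\,r$. The latter is a post-processing of the ideal view. Chaining three relations completes the proof.
\end{proof}

\section{Ladders of Boxes}\label{sec:ladder}

Fix an integer $c\in[\sqrt D,D]$ and let $L=\lceil D/c\rceil$. Put $\ell_j=\min(jc,D)$ for $0\le j\le L$, and $\ell_{L+1}=D+1$.

A \emph{box} at level $j\in[L+1]$ is built from a \emph{body} and a \emph{secret}. The body is a random string of $5D^2$ bits computed from the $\ell_j$-prefixes of the inputs; shorter strings are filled with zeros. The secret is an independent uniform bit $z$, which is added to one \emph{designated bit} of the body.

Level $L+1$ has a single box, for which we set $z=0$. For $j=L,\dots,1$, each bit of each box at level $j+1$ gets its own group of $D^4$ boxes at level $j$. The \emph{pad} of that bit is the XOR of the secrets in its group. The total number of boxes is
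\[
m\le2(5D^6)^L=D^{O(D/c)}.
\]

\begin{definition}
The \emph{ladder} consists of the boxes at level $1$, and the boxes at all other levels with their pads added.
\end{definition}

The secrets enter the ladder linearly. Their total contribution is thus a uniform vector from a fixed subspace $Z$, which a token scheme supplies for free. If every box at levels $1,\dots,L$ \emph{opens}, meaning that the analyzer reads its secret correctly from it, then the analyzer removes the pads level by level and obtains the last box.

\begin{lemma}\label{lm:ladder}
Fix a user $i$ and the inputs of all other users. Suppose the bodies are independent. Suppose that when user $i$ holds $x$, each body has a law of the form $(1-p)P^{\emptyset}+pP^x$, where $p\le p_0$ and $P^\emptyset$ may depend on the box but not on $x$. Let $J\in[L+1]$ and $K\ge1$ satisfy:
\begin{description}
\item[(Safe)] For every box at level at most $J$, all $x$ and all events $E$, we have $P^x(E)\le KP^\emptyset(E)+\delta_1$.
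\item[(Shut)] If $J\le L$, then for every box at level $J$, flipping the designated bit moves $P^\emptyset$ by at most $1-1/(4D^2)$ in total variation.
\end{description}
If $p_0\le\eps/(4mK)$, then the ladders for any two inputs of user $i$ are $\approx_{\eps,\delta}$ with $\delta=mp_0\delta_1+2^{-\Omega(D^2)}$.
\end{lemma}

\begin{proof}
For a box at level at most $J$ and inputs $x,x'$, the first condition gives
\[
(1-p)P^\emptyset(E)+pP^x(E)\le(1+2pK)\big((1-p)P^\emptyset(E)+pP^{x'}(E)\big)+p\delta_1.
\]
By composition and post-processing, the first $J$ levels of the two ladders are $\approx_{\eps,mp_0\delta_1}$. It remains to show that when $J\le L$, the later levels are uniform and independent of the first $J$, up to total variation $2^{-\Omega(D^2)}$.

By the second condition, the laws of a level-$J$ box given $z=0$ and given $z=1$ share a component of weight $(1-p)/(4D^2)\ge1/(8D^2)$. So we can sample the box in a way that ignores $z$ with this probability, independently of $z$. Except with probability $me^{-D^2/8}=2^{-\Omega(D^2)}$, every group at level $J$ contains a box that ignores its secret.

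In that case, the pads of level $J+1$ are uniform and independent of the first $J$ levels. The padded level $J+1$ is then uniform, and is independent of those levels and of all secrets and bodies at levels above $J$. Hence the pads of level $J+2$ are uniform given everything so far. The claim follows by induction.
\end{proof}

\section{A Protocol with Identical Randomizers}\label{sec:same}

In this section we prove Theorem~\ref{thm:same}. Let $c=\lceil4D/\sqrt k\rceil\le D-1$, so that $m=D^{O(\sqrt k)}$. By taking $c_0$ small, we make $\ln m$ an arbitrarily small constant fraction of $c^2/D$. Consequently, each bound of the form $e^{-\Omega(c^2/D)}$ below survives multiplication by $3Dm$.

\subsection{The Boxes}

Let $t_j=\ell_j-c$ for $j\in[L]$, let $t_{L+1}=3D$, and let $\eta=1/1000$. Every user joins every level-$j$ box with probability $t_j/n$, bringing its $\ell_j$-prefix. It also joins as a \emph{dummy} with probability $\eta/n$, bringing a uniform vector in $\F_2^{\ell_j}$. All these choices are independent.

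A participant $h$ who brings $x_h$ draws uniform $\rho_h\in\F_2^{2D}$ and $\beta_h\in\F_2$. The body is the $2D\times(\ell_j+1)$ matrix
\[
\sum_h\rho_h\,(x_h,\beta_h)^\top,
\]
and its top right entry is the designated bit. (Sums of random rank-one matrices are also used in \cite{HIKR23}, to compute capped sums.) Let $U$ be the span of the vectors $(x_h,\beta_h)$. Given these vectors, the rows of the body are independent and uniform in $U$.

\begin{lemma}\label{lm:same-acc}
On an instance of \PL, the analyzer recovers $s$ from the ladder with probability at least $0.999-o(1)$.
\end{lemma}
\begin{proof}
Consider a box at level $j\le L$. Its participants bring independent uniform vectors. Except with probability $e^{-\Omega(c^2/D)}$, there are at most $\ell_j-c/2$ of them, and they are linearly independent. The first $\ell_j$ columns then have the same span as the vectors $\rho_h$. Except with probability $2^{-D}$, this span misses the first unit vector. The last column therefore lies in it if and only if $z=0$. By a union bound, all these boxes open with probability $1-o(1)$.

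With probability at least $0.999-o(1)$, the last box has no dummy and at least $2D$ participants. With probability $1-o(1)$, its rows, without the last column, then span the hyperplane $\{(x,\ip sx)\}$.
\end{proof}

\begin{lemma}\label{lm:same-priv}
Let $K=2^{3c+4}D/\eta$. If $n\ge12DmK/\eps$, then the ladder is $(\eps,e^{-\Omega(c^2/D)}/n+2^{-\Omega(D^2)})$-DP.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lm:ladder} with $p_0=3D/n$. Let $P^x$ and $P^\emptyset$ be the laws of a body given that user $i$ does, or does not, bring its prefix. For a level-$j$ box, let $S_j$ be the list of prefixes brought by users other than $i$, dummies excluded, and let $r_j$ be its rank. Let $J$ be the first $j\le L$ with $\Ex[|S_j|-r_j]>1$, or $L+1$ if there is none.

\paragraph{Level $J$ is shut.}
Suppose $J\le L$. By the Cauchy--Schwarz inequality, $S_J$ is linearly dependent with probability at least $1/\Ex|S_J|^2\ge1/(2D^2)$. Given a dependency, the corresponding bits $\beta_h$ sum to $1$ with probability $1/2$. Then $U$ contains the last unit vector, so flipping the designated bit preserves the conditional law of the body.

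\paragraph{Levels $j\le J$ are safe.}
For $2\le j\le J$, longer prefixes and a higher sampling rate can only increase the rank, so
\[
\Ex r_j\ge\Ex r_{j-1}\ge t_{j-1}(1-1/n)-1\ge\ell_j-2c-2.
\]
The final bound is trivial for $j=1$. By Lemma~\ref{lm:blm}, $r_j\ge\ell_j-3c-2$ except with probability $e^{-c^2/(2D+2)}$. The number $G$ of dummies is less than $D$ except with probability $\eta^D$. Let $\delta_1$ be the sum of these two probabilities.

Outside these events, the span $U$ before user $i$ brings its prefix has codimension at most $3c+3$. With probability at least $2^{-3c-3}$, the extended vector of one more dummy is congruent to that of user $i$ modulo this span. It then produces the same law of the body. Moreover, $G$ is binomial with parameters $n$ and $\eta/n$, so
\[
\Pr[G=g]\le(2D/\eta)\Pr[G=g+1]\qquad\text{for }g<D.
\]
Summing over $g$ gives $P^x(E)\le KP^\emptyset(E)+\delta_1$. Finally, $mp_0\delta_1=e^{-\Omega(c^2/D)}/n$.
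\end{proof}

\subsection{The Protocol}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
Cut $\rho_h$ and $(x_h,\beta_h)$ into blocks of at most $c$ bits. This writes a participant's matrix as a sum of at most $(3D/c)(2D/c)\le3k/8$ outer products of blocks. Take these outer products, in their positions in the ladder, as the tokens. Then $\Gamma\le mk4^c$ and $W=5D^2m$.

A user who is due to participate more than twice sends no tokens, so each user sends at most $3k/4\le k-3$ tokens. This changes the ladder with probability at most $n(4Dm/n)^3$, which is at most $2^{-c}/n$ when $n\ge2^c(4Dm)^3$. The expected total number of participations is at most $4Dm$, so a Chernoff bound lets us take $H=kD^3m$.

All requirements of Lemmas~\ref{lm:tokens} and~\ref{lm:same-priv} are now met by some
\[
n=2^{3c}(Dm)^{O(1)}=2^{12D/\sqrt k}D^{O(\sqrt k)}.
\]
Since $n=2^{O(D)}$, the resulting $\delta$ is $e^{-\Omega(D/k)}/n$. Accuracy follows from Lemma~\ref{lm:same-acc}. Replacing $\eps$ by $\eps/3$ finishes the proof.
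\end{proof}

\section{Multiplication with Encodings of Linear Size}\label{sec:mult}

Let $\F=\F_{256}$ and $t=\lceil(D+1)/8\rceil$. Our second protocol needs two users to reveal a masked product of their vectors, and nothing more, by adding short strings.

\begin{lemma}\label{lm:mult}
There are randomized maps $A\colon\F^t\times\F^t\to\F_2^{O(D)}$ and $B\colon\F^t\to\F_2^{O(D)}$, run with independent coins, such that the following holds for all $x,u,y$. From $A(x,u)+B(y)$ one can recover $x\circ y+u$, except with probability $2^{-4D}$. Conversely, from $x\circ y+u$ alone one can sample $A(x,u)+B(y)$ up to total variation $2^{-4D}$.
\end{lemma}

We first treat a single product with constant error. That such encodings exist is the theorem of \cite{BEGI25}. We give a short direct proof of the form we need.

\begin{lemma}\label{lm:small}
For every $\xi>0$ there are randomized maps $A_0,B_0$ into a finite $\F_2$-vector space, and a \emph{bad} event of probability at most $\xi$ that depends only on their coins, such that the following holds for all $x,u,y\in\F$. A decoder given $A_0(x,u)+B_0(y)$ outputs either $xy+u$ or $\bot$, and outputs $\bot$ only in the bad event. Conditioned on the bad event not occurring, the law of $A_0(x,u)+B_0(y)$ depends only on $xy+u$.
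\end{lemma}

\begin{proof}
If the parties shared a uniform key $\kappa=(\kappa_1,\kappa_2,\kappa_3)\in\F^3$, they could use the standard private simultaneous messages \cite{FKN94}
\[
(x+\kappa_1,\ u+x\kappa_2+\kappa_1\kappa_2+\kappa_3)\qquad\text{and}\qquad(y+\kappa_2,\ y\kappa_1+\kappa_3).
\]
The product of the first components plus the sum of the second components is $xy+u$. The four components are uniform subject to this constraint.

In a \emph{trial}, each party guesses the $24$-bit key independently. Let $\mathbb K$ be a field of size $2^b$ with $b\ge32$. For each key bit there are two registers, numbered $0$ and $1$, with values in $\F_2\times\mathbb K^3$. The first party selects the register numbered by its guess for that bit. The second party selects the register \emph{not} numbered by its own guess. Each party adds to its selected register a tuple
\[
(1,\ \alpha,\ \beta,\ r+\alpha\beta),
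\]
with fresh uniform $\alpha,\beta,r\in\mathbb K$. To one final register in $\mathbb K$, each party adds the sum of its $24$ values $r$, and its message under its guessed key. The two messages occupy disjoint bit positions.

Suppose the guesses agree. Then each key register holds exactly one tuple, which the leading bits show. These tuples are independent of the key and determine the sum of all the $r$'s. So the trial reveals the two messages and can be sampled from $xy+u$.

Suppose the guesses differ in some bit. Then one register holds
\[
(0,\ \bar\alpha,\ \bar\beta,\ r+r'+\alpha\bar\beta+\beta\bar\alpha+\bar\alpha\bar\beta),
\qquad\text{where }\bar\alpha=\alpha+\alpha',\ \bar\beta=\beta+\beta'.
\]
Given any $(\bar\alpha,\bar\beta)\ne(0,0)$, the term $\alpha\bar\beta+\beta\bar\alpha$ is uniform. Hence $r+r'$ is uniform given all the key registers. It masks the final register, so the trial is independent of the inputs.

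Run enough independent trials that some trial has agreeing guesses with probability at least $1-\xi/2$. Then take $b$ so large that $(\bar\alpha,\bar\beta)=(0,0)$ occurs in some trial with probability at most $\xi/2$. The bad event is the union of these two failures.
\end{proof}

We now lower the error at constant rate, in the manner of the combiners of \cite{HIKN08}.

\begin{proof}[Proof of Lemma~\ref{lm:mult}]
Take $C,C'$ from Lemma~\ref{lm:ag}. The first party draws uniform $\tilde x\in C$ and $\tilde u\in C'$ whose first $t$ coordinates are $x$ and $u$. The second party draws $\tilde y\in C$ in the same way from $y$. They apply Lemma~\ref{lm:small} independently to each of the last $T$ coordinates.

Let $S$ be the set of coordinates at which the bad event occurs. It is independent of $\tilde x,\tilde u,\tilde y$, and $\Pr[|S|>t]\le2^T\xi^t\le2^{-4D}$ for a small enough constant $\xi$. Fix $S$ with $|S|\le t$, and let $\tilde o=\tilde x\circ\tilde y+\tilde u\in C'$. The decoder learns at least $T-t$ coordinates of $\tilde o$, and hence all of it, including $x\circ y+u$.

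Conversely, the sum of the encodings can be sampled from $\tilde o$ and the restrictions $\tilde x_S,\tilde y_S$, since these also determine $\tilde u_S$. The two restrictions are uniform by Item~1 of Lemma~\ref{lm:ag}. Independently of them, $\tilde o$ is uniform among the codewords of $C'$ that begin with $x\circ y+u$.
\end{proof}

\section{A Protocol Matching the Domination Bound}\label{sec:indexed}

Let $c=\lceil\sqrt{D\log D}\rceil$, so that $m=2^{O(c)}$. Set
\[
w_j=(32D^2)^j,\qquad\theta_j=\frac1{8Dw_j},\qquad\eta=\frac1{1000D},\qquad K=\frac{2^{c+1}}\eta,
\]
and let
\[
N=\left\lceil\max\big(D^3/\theta_L^2,\ 4mKw_{L+1}/\eps\big)\right\rceil=2^{O(c)}.
\]

\subsection{The Boxes}

Each box has $2D$ \emph{rows}. We call the first $2DNm$ users \emph{candidates}. The public coins partition them uniformly into classes of size $N$, one class for each row of each box.

In a level-$j$ box, each candidate is secretly selected with probability $w_j/N$. Each row also has a uniform dummy vector in $\F_2^{\ell_j}$, selected with probability $\eta$. All selections are independent. Let $v_r$ be the sum of the selected $\ell_j$-prefixes in row $r$, including the dummy if it is selected. For independent uniform $a,e,a_1,\dots,a_{2D}\in\F_2^{\ell_j}$, the body is
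\[
\big(v_r,\ \ip{v_r}{a_r},\ a_r+a\big)_{r\in[2D]},\qquad e,\qquad\ip ea.
\]
The last bit is the designated one. This is a conditional disclosure of a secret \cite{GIKM00} by means of a span program \cite{KW93}, whose vectors are supplied by the data.

\begin{lemma}\label{lm:ind-acc}
On an instance of \PL, the analyzer recovers $s$ from the ladder with probability at least $0.998-o(1)$.
\end{lemma}
\begin{proof}
Except with probability $2Dme^{-w_1}$, every row has a selected candidate. The rows of a box at level $j\le L$ are then independent and uniform, so they span $\F_2^{\ell_j}$ except with probability $2^{-D}$. The box gives $\ip{v_r}a=\ip{v_r}{a_r}+\ip{v_r}{a_r+a}$ for every $r$. These values determine $a$, and hence $z$. So all these boxes open with probability $1-o(1)$. With probability at least $0.998-o(1)$, the last box has no selected dummy and its rows span $\{(x,\ip sx)\}$.
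\end{proof}

\begin{lemma}\label{lm:ind-priv}
The ladder, together with the partition, is $(\eps,2^{-\Omega(D^2)})$-DP.
\end{lemma}
\begin{proof}
Fix a dataset and a candidate $i$ whose input is to be changed. Say that a candidate \emph{violates} $\alpha\in\F_2^\ell$ if its $\ell$-prefix in this dataset has inner product $1$ with $\alpha$. We use Hoeffding's inequality for sampling without replacement, with a union bound over all classes and all $\alpha$. Except with probability $2^{-\Omega(D^2)}$, the fraction of violators of each $\alpha$ in each class is within $\theta_L/2$ of the fraction among all candidates. Fix such a partition.

Let $J$ be the first $j\le L$ for which some nonzero $\alpha\in\F_2^{\ell_j}$ is violated by less than a $\theta_j$ fraction of all candidates, or $L+1$ if there is none. We apply Lemma~\ref{lm:ladder} with $p_0=w_{L+1}/N$. For the box containing $i$, let $P^x$ and $P^\emptyset$ be the laws of the body given that $i$ is, or is not, selected. For all other boxes, $p=0$ and $P^x=P^\emptyset$.

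\paragraph{Level $J$ is shut.}
Suppose $J\le L$, and let $\alpha$ be as in the definition of $J$. In a level-$J$ box, the expected number of selected violators and dummies is at most
\[
2D(2\theta_Jw_J+\eta)=0.502.
\]
So with probability at least $1/5$, all rows are orthogonal to $\alpha$ and $\ip e\alpha=1$. In that case, adding $\alpha$ to $a$ and to every $a_r$ flips the designated bit and changes nothing else in the body. This map preserves the law of $(a,a_1,\dots,a_{2D})$.

\paragraph{Levels $j\le J$ are safe.}
Suppose $i$ belongs to a row at level $j\le J$. If $j\ge2$, every nonzero $\alpha\in\F_2^{\ell_{j-1}}$ has at least $\theta_{j-1}N/2-1\ge\theta_{j-1}N/4$ violators in the class other than $i$. Given that $i$ is selected, the Fourier coefficient at $\alpha$ of the law of the row's $\ell_{j-1}$-prefix therefore has magnitude at most
\[
(1-2w_j/N)^{\theta_{j-1}N/4}\le e^{-w_j\theta_{j-1}/2}=e^{-2D}.
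\]
Hence, whatever $i$ holds, the row takes each value with probability at most $2^{1-\ell_{j-1}}$. This bound is trivial for $j=1$.

Given that $i$ is not selected, the dummy ensures that the row takes each value with probability at least $\eta2^{-\ell_j}$. The ratio of the two bounds is at most $K$. The rest of the body is a randomized function of this row that does not involve user $i$. So $P^x\le KP^\emptyset$, and we may take $\delta_1=0$.
\end{proof}

\subsection{Computing the Boxes with $O(D)$ Bits per User}

The bit $\ip{v_r}{a_r}$ pairs one secret vector with $N$ inputs, far more than one user can handle. We spread this work along a path of \emph{helpers}, who are users that ignore their own inputs.

\begin{lemma}\label{lm:implement}
For some $M,W=2^{O(c)}$, each of $M$ users can compute a string of $O(D)$ bits, from its input, its own coins and the partition, so that the following holds. Let $\Sigma\in\F_2^W$ be a fixed linear function of these strings plus a uniform element of a fixed subspace. Then $\Sigma$ and the ladder can each be sampled from the other, up to total variation $2^{-3D}$.
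\end{lemma}

\begin{proof}
Each box has one helper who draws $a$ and $e$ and computes $\ip ea$. Each row has one helper who draws its dummy vector.

\paragraph{Reducing to a few products per user.}
Fix a row, and let $x_1,\dots,x_{N+1}$ be its prefixes and its dummy. For each $h\in[N+1]$, a separate helper draws the selection bit $\sigma_h$ and uniform vectors $b_h,f_h\in\F_2^{\ell_j}$. We take $a_r=b_{N+1}$. For $h\le N$, define
\[
V_h=f_h+\sum_{h'\le h}\sigma_{h'}x_{h'}\qquad\text{and}\qquad d_h=b_h+b_{h+1}.
\]
Since $a_r=b_h+d_h+\dots+d_N$ for every $h$, we have
\[
\ip{v_r}{a_r}=\tau+\sum_{h\le N}\ip{V_h}{d_h},
\qquad\text{where}\quad
\tau=\sum_{h\le N+1}\ip{x_h}{\sigma_hb_h}+\sum_{h\le N}\ip{f_h}{b_h+b_{h+1}}.
\]
Form the \emph{extended ladder} as follows: in every row, put $\tau$ in place of $\ip{v_r}{a_r}$, and append all the $V_h$ and $d_h$ without pads. The appended vectors are uniform and independent of the original ladder. Given them, the two ladders differ by a known vector. So each can be sampled from the other.

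Identify $\F$ with $\F_2^8$ through a self-dual basis. Then $\ip xy$ is the trace of the sum of the coordinates of $x\circ y$, and $\sigma x=x\circ(\sigma,\dots,\sigma)$. Apart from the contribution of the secrets, the extended ladder is thus an $\F_2$-linear function of two kinds of data. The first kind is $O(D)$ bits computed locally by each user. The second kind is products $x\circ y$ of vectors in $\F^t$ held by two different users, one product for each of
\[
\sigma_hx_h,\qquad\ip{x_h}{\sigma_hb_h},\qquad\ip{f_h}{b_{h+1}}.
\]
No user takes part in more than four products.

\paragraph{Removing the products.}
For each product $x\circ y$, the holder of $x$ draws a uniform $u\in\F^t$. Let $\Sigma$ consist of the sums $A(x,u)+B(y)$ from Lemma~\ref{lm:mult}, and of the extended ladder evaluated with each $u$ in place of the corresponding $x\circ y$. This has the required form.

The vectors $o=x\circ y+u$ are uniform and independent of the extended ladder. The second part of $\Sigma$ is the extended ladder plus a fixed linear function of them. By Lemma~\ref{lm:mult}, the first part determines the vectors $o$ and can be sampled from them. The total error is at most $2^{O(c)}\cdot2^{-4D}\le2^{-3D}$.
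\end{proof}

\subsection{The Protocol}

\begin{reminder}{Theorem~\ref{thm:main}}
For every constant $\eps\in(0,1]$ and every $k\ge4$, there is a one-round, public-coin, indexed, $k$-message $(\eps,2^{-D})$-DP protocol solving \PL\ with $n=2^{O(D/k+\sqrt{D\log D})}$.
\end{reminder}

\begin{proof}
We may assume $k\le D$. Cut each string from Lemma~\ref{lm:implement} into $k-3$ blocks of $O(D/k)$ bits. By linearity, a user's contribution to $\Sigma$ is a sum of $k-3$ vectors, each determined by one block. Taking these vectors as tokens gives
\[
\Gamma\le Mk\,2^{O(D/k)},\qquad H\le Mk,\qquad W=2^{O(c)}.
\]
The other $n-M$ users send no tokens.

By Lemmas~\ref{lm:ind-priv} and~\ref{lm:implement}, the ideal view is $(\eps,O(2^{-3D}))$-DP. By Lemmas~\ref{lm:ind-acc} and~\ref{lm:implement}, it reveals $s$ with probability at least $0.99$. Lemma~\ref{lm:tokens} now gives a $k$-message $(3\eps,2^{-D})$-DP protocol with $n=2^{O(D/k+c)}$. Replacing $\eps$ by $\eps/3$ completes the proof.
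\end{proof}

\appendix

\section{The Lower Bound for Indexed Protocols}\label{app:lb}

For Corollary~\ref{cor:main}, we check that \eqref{eq:lb} holds for public-coin indexed protocols. The argument is that of \cite{CGKM21}.

Pad each user's output to exactly $k$ messages. For each value of the public coins, let $\mathcal D$ be the law of a multiset of $k$ messages drawn without replacement from the view on the all-zero dataset. On that dataset, the probability that some $k$ messages form a multiset in a given set $E$ is at most $\binom{nk}k\mathcal D(E)$. Changing the input of user $i$ to $x$ gives, on average over the coins,
\[
\Pr[R_i(x)\in E]\le\Lambda\,\mathcal D(E)+\delta,\qquad\text{where }\Lambda=e^\eps(en)^k.
\]
Here $E$ may depend on the coins.

Cap the probability of each output $z$ of $R_i(x)$ at $\Lambda\mathcal D(z)$, and move the excess to a new symbol. This affects an execution with probability at most $n\delta=o(1)$. Fix the coins and a user, and let $p_z(x)$ be the new probability of output $z$ on input $x$. Then $\sum_z\max_xp_z(x)\le\Lambda+1$.

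Let $Q$ be the law of this user's output on a uniform vector of $\F_2^{D+1}$, and let $P_s$ be its law on an example labeled by $s$. The difference $P_s(z)-Q(z)$ is the Fourier coefficient of $p_z$ at $(s,1)$. By Parseval's identity, for uniform $s$,
\[
\Ex_s\,\chi^2(P_s\|Q)\le2^{-D}\sum_z\frac{\Ex_x\,p_z(x)^2}{Q(z)}\le2^{-D}(\Lambda+1).
\]
KL divergence is at most $\chi^2$ divergence and adds over independent users. So the mutual information between $s$ and all the outputs is at most $n(\Lambda+1)2^{-D}$. By Fano's inequality it must be $\Omega(D)$, which gives $n=\Omega(2^{D/(k+1)})$.

\end{document}
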